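\documentclass[11pt]{article}

\usepackage[top=1in,bottom=1in,left=1in,right=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\EPS}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\df}{\operatorname{def}}
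\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Ppoly}{\mathsf{P/poly}}

\title{Stochastic Differential Tracking Games on Sparse Directed Acyclic Graphs: Small Networks Below Contraction Constant One, PSPACE-Hardness Above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when neural networks of moderate size can represent the Markovian Nash equilibrium of a stochastic differential game on a large sparse graph. We study tracking games on the unit time interval. Each player steers a Brownian state, at quadratic cost, toward a Lipschitz function of the terminal states of boundedly many neighbors, and the dependence between players has no directed cycle. The answer changes abruptly at $\rho=1$, where $\rho$ bounds the Lipschitz constant of the static best-response map. This is the quantity on which Hu, Long and Zhou base the static approximation theorem for their Non-Trainable Modification (NTM) architecture.

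For $\rho<1$, an NTM with depth $O(\log(1/\EPS))$ and $\mathrm{poly}(1/\EPS)$ nonzero parameters approximates a player's equilibrium feedback at any fixed time within $\EPS$ on a fixed cube, whatever the number of players. For every $\rho>1$, we construct games of degree at most $32$, with finitely many types of players and uniformly bounded equilibrium costs, in which estimating one equilibrium control to constant accuracy is $\PSPACE$-hard. If $\PSPACE\not\subseteq\Ppoly$, the games can be chosen so that all ReLU or tanh networks with polynomially many neurons and at most exponentially large weights have relative mean-squared error at least $1-\EPS$. The zero network has error $1$. The static versions of the same games are solved exactly by NTMs of polynomial size.
\end{abstract}

\section{Introduction}

Banks in a lending network, vehicles in a formation and firms in a supply chain each react to a few neighbors, although the whole system may be very large. Stochastic differential games (SDGs) on graphs model such systems. Their Markovian Nash equilibria (NE) are functions of as many variables as there are players, so grid-based methods cannot be used, and current solvers parameterize the feedback functions by neural networks \cite{hu2021,hanhu2020}. These solvers can succeed only if the equilibrium is close to a network of manageable size.

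Hu, Long and Zhou \cite{HLZ2} proposed to obtain such networks from the sparsity of the graph. Their Non-Trainable Modification (NTM) architecture keeps only the connections that follow edges. They prove that it approximates the equilibria of \emph{static} games whose best-response map is a contraction with constant $\rho<1$, and they report accurate results for dynamic games with ten players. They leave the behavior for large populations to future work. Two questions are therefore open. Does the dynamic equilibrium admit networks that stay small as the population grows? And is the contraction condition a convenience of the proof, or a real limit on what networks can represent?

This paper answers both questions for a class of nonlinear tracking games with acyclic interactions. In this class the equilibrium is unique and every best response is a conditional expectation, so the question of representation is separated from those of equilibrium selection and convergence. We find that \textbf{$\rho=1$ is the boundary} between networks whose size does not depend on the number of players and, under a standard hypothesis of complexity theory, the failure of all networks of polynomial size.

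\smallskip
\noindent\textbf{Related Literature.}
Linear-quadratic (LQ) games on sparse graphs are solved semi-explicitly on transitive graphs in \cite{LS,HLZ1} and on directed chains in \cite{FFI}. The influence of distant players is shown to decay in \cite{CR1} for closed-loop LQ games, in \cite{NT} under a contraction condition, and in \cite{CR2} for open-loop and distributed equilibria under convexity and monotonicity conditions. Locality alone does not produce small networks. A ball of radius $O(\log(1/\EPS))$ may contain $\mathrm{poly}(1/\EPS)$ players, and approximating a general Lipschitz function of that many variables has exponential cost. The convergence of fictitious play is studied in \cite{HHL,AAL}.

Networks of polynomial size are known to exist for semilinear heat equations \cite{HJKN} and for certain zero-sum games \cite{RZ}. Our upper bound uses the method of \cite{HJKN}, which freezes the randomness in a multilevel Picard estimator. The estimator is of the kind that Beck, Jentzen, Kleinberg and Kruse \cite{BJKK} developed for discounted Bellman equations. What we add on this side is a reduction of the game to a contraction on path space, and a realization inside the NTM architecture with bounds independent of the graph size.

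Static graphical games are $\mathsf{PPAD}$-complete \cite{DGP}, and black-box fixed-point problems become intractable beyond the contractive range \cite{HPV}. Those results concern the search for a fixed point, which is trivial in acyclic static games. The closest precedent for our lower bound is the theorem of H\k{a}z{\l}a, Jadbabaie, Mossel and Rahimian \cite{HJMR} that Bayesian opinion exchange on a network is $\PSPACE$-hard. Their agents have private signals and act over a growing number of discrete rounds. Our players share all information, act during one unit of time, and are each perturbed by a Brownian motion of unit intensity. We borrow two classical ideas: evaluating quantifiers by alternating chance and choice, from Papadimitriou's games against nature \cite{Pap}, and carrying a signal on a bundle of unreliable units mixed by an expander, from von Neumann and Pippenger \cite{vN,Pip}.

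\smallskip
\noindent\textbf{Main Contributions.}
The results below concern the games of Section~\ref{sec:setup}. We are not aware of an earlier approximation bound of this kind for nonlinear Markovian equilibria, or of an earlier hardness result for SDGs with constant nondegenerate diffusion on graphs of bounded degree.
\begin{enumerate}[(i)]
\item \textbf{A dynamic approximation theorem for $\rho<1$.} At each fixed time, an NTM of logarithmic depth and polynomial size in $1/\EPS$ approximates a player's equilibrium feedback uniformly on a cube. The bounds do not depend on the number of players (Theorem~\ref{thm:easy}).
\item \textbf{$\PSPACE$-hardness for every $\rho>1$.} Estimating one equilibrium control to constant accuracy is $\PSPACE$-hard. This holds with time-independent coefficients, finitely many types of players, degree at most $32$, and uniformly bounded equilibrium costs (Theorem~\ref{thm:hard}(i)--(ii)).
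\item \textbf{Failure of polynomial-size networks in mean square.} If $\PSPACE\not\subseteq\Ppoly$, then for every $\rho>1$ there are games in which networks of polynomial size, sparse or dense, with at most exponentially large weights, do almost no better than the zero network. The error is the relative mean-squared error used in \cite{HLZ2}, under i.i.d.\ uniform initial states (Theorem~\ref{thm:hard}(iii) and Corollary~\ref{cor:rmse}).
\end{enumerate}

\smallskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:games} defines the games, describes their equilibrium and recalls the NTM architecture. Section~\ref{sec:results} states the two theorems and outlines the hard instances. Section~\ref{sec:conclusion} discusses limitations and open questions. The proofs are in Appendices~\ref{app:easy} and~\ref{app:hard}.

\smallskip
\noindent\textbf{Common notations.}
We write $[N]:=\{1,\ldots,N\}$, $\one$ for an all-one vector, $\ind_A$ for an indicator, $\odot$ for the entrywise product, and $\|Y\|_p$ for the $L^p$ norm of a random variable. For a vector $x$, $\|x\|_\infty$ is its maximum norm. The functions $\sigma(w):=w_+$ and $\chi(w):=\max\{-1,\min\{w,1\}\}$ act entrywise. The class $\PSPACE$ consists of the decision problems solvable with polynomial memory, and $\Ppoly$ of those solvable by Boolean circuits of polynomial size. The hypothesis $\PSPACE\not\subseteq\Ppoly$ is implied by the more familiar $\mathsf{NP}\not\subseteq\Ppoly$.

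\section{Tracking Games on Graphs}\label{sec:games}

\subsection{The Game Setup}\label{sec:setup}

Let $G$ be a simple undirected graph on $[N]$, with adjacency denoted by $\sim$. Let $W^1,\ldots,W^N$ be independent Brownian motions, and let $X_0$ be a square-integrable initial state independent of them. Together they generate the filtration $\{\F_t\}$. Player $i$ controls the state
\begin{equation}\label{eq:state}
\ud X^i_t=\alpha^i_t\ud t+\ud W^i_t,\qquad t\in[0,1],
\end{equation}
and minimizes
\begin{equation}\label{eq:cost}
J^i(\alpha):=\frac12\,\E\Big[\int_0^1(\alpha^i_t)^2\ud t+\big(X^i_1-2B_i(X_1)\big)^2\Big].
\end{equation}

\begin{assu}\label{assu}
The graph has maximum degree at most $\Delta$. Each $B_i:\R^N\to\R$ depends only on coordinates $x^j$ with $j\sim i$ and $j<i$, and
\[
|B_i(x)-B_i(y)|\le\rho\,\|x-y\|_\infty,\qquad\forall x,y\in\R^N.
\]
\end{assu}

The condition $j<i$ excludes directed cycles of dependence. The undirected graph $G$ may have many cycles.

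\begin{rem}[Model interpretation]\label{rem:model}
Player $i$ wants to finish near the target $2B_i(X_1)$. The model is an instance of the framework in \cite[Section~2.1]{HLZ2}, and its cost has the form of the LQ cost in \cite{LS}, with a Lipschitz target in place of the neighborhood average. In the \emph{static version}, the noise is removed and the controls are constants $a^i$. The best response at the initial state $x$ is then
\[
A_i(x,a)=B_i(x+a)-\tfrac12x^i .
\]
Hence $\|A(x,a)-A(x,a')\|_\infty\le\rho\|a-a'\|_\infty$, and $\rho$ is the constant appearing in \cite[Assumption~3.4(i)]{HLZ2}. This is the reason for the factor $2$ in \eqref{eq:cost}.
\end{rem}

A Markovian strategy has the form $\alpha^i_t=\phi_i(t,X_t)$, where $\phi_i$ is Borel measurable with linear growth in $x$. For such strategies \eqref{eq:state} has a unique strong solution \cite{Ver}.

\begin{defn}[Markovian Nash Equilibrium]
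A profile of Markovian strategies is a Markovian NE if no player can lower its cost by switching to another Markovian strategy while the others keep their feedback functions.
\end{defn}

\subsection{The Equilibrium as an Iterated Conditional Expectation}

For $Y\in L^2$, write $Y_t:=\E[Y|\F_t]$. To a bounded Borel function $p:[0,1]\to\R$, called a \emph{multiplier}, we associate the operator
\[
T_pY:=p(0)Y_0+\int_0^1p(t)\ud Y_t .
\]
Then $T_pT_{p'}=T_{pp'}$ and $\|T_pY\|_2\le\sup|p|\,\|Y\|_2$. If $p$ is $C^1$ and decreases from $p(0)=1$ to $p(1)=0$, integration by parts gives
\begin{equation}\label{eq:average}
T_pY=\int_0^1\E[Y|\F_t]\,\nu_p(\mathrm{d}t),\qquad \nu_p:=-\mathrm{d}p .
\end{equation}
Here $\nu_p$ is a probability measure. In this case $T_p$ preserves order and expectations, fixes $\F_0$-measurable variables, and does not increase any $L^r$ norm. The multiplier that arises in the game is
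\[
\kappa(t):=\frac{2(1-t)}{2-t},\qquad \Pi:=T_\kappa .
\]

\begin{prop}\label{prop:NE}
Let Assumption~\ref{assu} hold with any $\rho$. There is a continuous profile $\hat\phi$, Lipschitz in $x$ uniformly in $t$, that is a Markovian NE from every initial condition. Every Markovian NE agrees with it Lebesgue-almost everywhere. If $X$ is the equilibrium state started from $X_t=x$, then
\begin{align}
\hat\phi_i(t,x)&=\frac{2\,\E B_i(X_1)-x^i}{2-t},\label{eq:feedback}\\
X^i_1&=\frac{x^i}{2-t}+\int_t^1\frac{\ud W^i_s}{2-s}+\int_t^1\E[B_i(X_1)|\F_s]\,\nu_\kappa(\mathrm{d}s).\label{eq:subgame}
\end{align}
The equilibrium state $\hat X$ and control $\hat\alpha$ started from $X_0$ at time $0$ satisfy
\begin{align}
\hat X^i_1&=\xi^i+\Pi B_i(\hat X_1),\qquad \xi^i:=\frac{X^i_0}{2}+\int_0^1\frac{\ud W^i_s}{2-s},\label{eq:fixed}\\
\hat\alpha^i_t&=\E\big[2B_i(\hat X_1)-\hat X^i_1\,\big|\,\F_t\big].\label{eq:control}
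\end{align}
\end{prop}

The proof, a completion of squares, is in Appendix~\ref{app:NE}. It also shows that one round of exact alternating fictitious play, in the order $1,\ldots,N$, ends at the equilibrium.

\subsection{Existing Work: The NTM Architecture from \cite{HLZ2}}

\begin{defn}[{\cite[Definition~3.2]{HLZ2}}]\label{defn:NTM}
An NTM for player $i$ with depth $K$, channel width $M$ and hidden dimension $d$ keeps a vector in $\R^d$ at each vertex $p$. The vector $z^{(1)}_p$ is an affine function of $x^p$, and for $k\in[K-1]$,
\[
z^{(k+1)}_p=\sum_{r=1}^Mg^{(k)}_{pr}\odot\sigma\Big(\sum_{q=p\text{ or }q\sim p}W^{(k)}_{pr,q}z^{(k)}_q+h^{(k)}_{pr}\Big)+b^{(k)}_p .
\]
The output $\phi^{\mathrm{NTM}}_{i,K,M,G}(x)$ is an affine function of the vectors $z^{(K)}_q$ with $q=i$ or $q\sim i$.
\end{defn}

Thus each hidden coordinate can be any one-hidden-layer ReLU network with $M$ neurons, applied to the previous vectors at $p$ and its neighbors. Consider a static game on compact sets whose best-response map is a $\rho$-contraction and is approximated within $\delta$ by such shallow networks. Theorem~3.5 of \cite{HLZ2} bounds the NTM error by $\delta/(1-\rho)+O(\rho^{K-1})$, by letting each layer perform one best-response step. In the dynamic equation \eqref{eq:fixed}, each such step also contains the operator $\Pi$. The next section determines the price of that operator.

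\section{A Threshold for Network Approximation}\label{sec:results}

\subsection{Below the Threshold: Size Independent of the Number of Players}

\begin{thm}\label{thm:easy}
Let Assumption~\ref{assu} hold with $\rho<1$. There is a constant $C$, depending only on $\rho$ and $\Delta$, with the following property. Let $R\ge\max\{1,\max_j|B_j(0)|\}$, $\EPS\in(0,\frac12]$, $i\in[N]$ and $t\in[0,1]$. Then some NTM of depth $K\le C\log(R/\EPS)$ satisfies
\[
\sup_{x\in[-R,R]^N}\big|\phi^{\mathrm{NTM}}_{i,K,M,G}(x)-\hat\phi_i(t,x)\big|\le\EPS .
\]
Its hidden dimension, its channel width, its number of nonzero parameters and their magnitudes are all at most $(R/\EPS)^C$.
\end{thm}

The proof is in Appendix~\ref{app:easyproof}. At fixed accuracy, the whole profile therefore needs $O(N)$ nonzero parameters per time step, even when balls in $G$ grow exponentially.

\begin{rem}[Directed cycles]
Suppose that $\rho<1$ and that $B_i$ may depend on all neighbors of $i$. The completion of squares in Appendix~\ref{app:NE} shows that \eqref{eq:subgame} then characterizes the \emph{open-loop} equilibrium, whose control at the initial time is \eqref{eq:feedback}. Equation \eqref{eq:subgame} has a unique solution by contraction. The proof of Theorem~\ref{thm:easy} uses only these two formulas, so it also applies to this control. The Markovian NE of a game with directed cycles is a different object, which the theorem does not cover.
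\end{rem}

\subsection{Above the Threshold: No Architecture of Polynomial Size}

The lower bound is not restricted to graph-based architectures.

\begin{defn}\label{defn:net}
A \emph{network of size $\Lambda$} has at most $\Lambda$ inputs and neurons in total. Each neuron applies the identity, ReLU or $\tanh$ to an affine function of the inputs and of earlier neurons. The coefficients are real numbers of magnitude at most $2^\Lambda$. Each output is one of the neurons.
\end{defn}

This covers the fully connected networks, graph convolutional networks and NTMs compared in \cite{HLZ2}, with or without skip connections. The parameters may depend on the game in any way, so the cost of training plays no role.

\begin{thm}\label{thm:hard}
Fix $\rho>1$ and $\EPS\in(0,1)$. There is a family $\mathscr G$ of games on connected graphs, satisfying Assumption~\ref{assu} with this $\rho$ and $\Delta=32$, that has the following properties.
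\begin{enumerate}[(i)]
\item Up to the names of their variables, all functions $B_i$ come from one finite list, made of affine functions and one clipped average. If the $X^i_0$ are i.i.d.\ uniform on $[-1,1]$, then every player in every game of $\mathscr G$ satisfies
\[
J^i(\hat\alpha)+\E\sup_{t\in[0,1]}\big(|\hat X^i_t|^2+|\hat\alpha^i_t|^2\big)\le C(\rho,\EPS).
\]
\item Given a game in $\mathscr G$ and a player $i$, it is $\PSPACE$-hard to distinguish $\hat\phi_i(0,0)\ge1$ from $\hat\phi_i(0,0)\le-1$.
\item Assume $\PSPACE\not\subseteq\Ppoly$, and let the $X^i_0$ be i.i.d.\ uniform on $[-1,1]$. For every $c>0$, infinitely many games in $\mathscr G$ satisfy
\begin{equation}\label{eq:lower}
\sum_{i=1}^N\E\big|\hat\alpha^i_t-\Psi_i\big|^2\ge(1-\EPS)\sum_{i=1}^N\E\big|\hat\alpha^i_t\big|^2
\end{equation}
for every $t\in[0,1]$ and every network $\Psi=(\Psi_1,\ldots,\Psi_N)$ of size $N^c$ whose inputs are coordinates of $X_0$ and of $W$ at deterministic times.
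\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:hard}. At $t=0$, inequality \eqref{eq:lower} concerns the function $\hat\phi(0,\cdot)$ on $[-1,1]^N$, which Theorem~\ref{thm:easy} approximates when $\rho<1$. In this sense the threshold is sharp.

The theorem also applies to the way solvers are evaluated in practice. Given networks $\phi^{\mathrm{NN}}_i(t,\cdot)$ on a time grid with $N_T$ steps, run the Euler scheme for \eqref{eq:state} with the same $X_0$ and $W$ as the equilibrium. Let $\tilde\alpha$ be the resulting piecewise constant control. The population version of the metric in \cite[Section~4]{HLZ2} is
\[
\mathrm{RMSE}_\alpha:=\frac{\sum_i\int_0^1\E|\hat\alpha^i_t-\tilde\alpha^i_t|^2\ud t}{\sum_i\int_0^1\E|\hat\alpha^i_t|^2\ud t}.
\]

\begin{cor}\label{cor:rmse}
Under the hypotheses of Theorem~\ref{thm:hard}(iii), for every $c>0$ there are infinitely many games in $\mathscr G$ in which $\mathrm{RMSE}_\alpha\ge1-\EPS$ whenever $N_T\le N^c$ and each $\phi^{\mathrm{NN}}_i(t,\cdot)$ has size $N^c$.
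\end{cor}

Indeed, the Euler scheme composes the given networks with affine maps. Each $\tilde\alpha_t$ is therefore a network of polynomial size in $X_0$ and the grid values of $W$, and \eqref{eq:lower} can be integrated over $t$.

\begin{rem}[The static games are easy]
For any $\rho$, the static equilibrium is $a=\beta-x/2$, where $\beta^i=B_i(x/2+\beta)$. By acyclicity, $N$ iterations of this equation reach the solution. In $\mathscr G$, each $B_i$ is a constant plus a combination of two ReLU neurons. An NTM with $d=M=2$ and $K=N+1$, which stores $(x^i,\beta^i)$ at vertex $i$, thus computes the static equilibrium exactly. If instead the noise is kept and all $B_i$ are affine, then $\hat\phi(t,\cdot)$ is affine. The difficulty needs both noise and nonlinearity, and cannot be seen in static or LQ benchmarks.
\end{rem}

\subsection{Outline of the Hard Games}

Players are grouped into large blocks, and consecutive blocks are joined by an expander. The average state of a block is then a signal with very little noise. By \eqref{eq:fixed}, passing a signal to the next block applies $\Pi$, together with a gain of at most $\rho$. When $\rho>1$, logarithmically many blocks supply any polynomial gain.

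The game has no clock, but one can be built from $\Pi$. A suitable Bernstein polynomial in $\kappa$ falls from nearly $1$ to nearly $0$ on a short prescribed interval. By \eqref{eq:average}, the corresponding arrangement of blocks computes a conditional expectation at a time in that interval. The difference of two such filters extracts a Gaussian increment, whose sign is a fair coin revealed at a prescribed time.

We reveal $m$ coins in succession and evaluate a Boolean circuit on them. Just before the last coin is revealed, the conditional expectation of the result is $-1$, $0$ or $1$. Comparing it with $-\frac12$ evaluates an existential quantifier, and comparing it with $\frac12$ evaluates a universal one. Repeating this step evaluates a quantified circuit whose free variables are read from $X_0$. Finally, we let almost all players follow the answer.

\section{Conclusion and Future Studies}\label{sec:conclusion}

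For acyclic tracking games of bounded degree, the static contraction condition of \cite{HLZ2} guarantees that NTMs of size independent of $N$ approximate the dynamic equilibrium. If $\PSPACE\not\subseteq\Ppoly$, no bound on $\rho$ above one guarantees even polynomial size, for any architecture covered by Definition~\ref{defn:net}. Sparsity, nondegenerate noise, uniqueness of the equilibrium and convergence of fictitious play are therefore not enough, even together, to remove the curse of dimensionality.

The lower bound is a worst-case statement about games, and its polynomial exponents are large. It does not predict failure in the ten-player experiments of \cite{HLZ2}. It also concerns the distance to the true equilibrium, and leaves open whether small networks can make every player's gain from deviating small. We have not settled the critical case $\rho=1$, the case of trees and cycles, or the location of a threshold for Markovian equilibria with directed cycles. Finally, Theorem~\ref{thm:easy} is about expressivity, and does not show that gradient-based training finds the approximating network.

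\appendix

\section{Proofs of Proposition~\ref{prop:NE} and Theorem~\ref{thm:easy}}\label{app:easy}

\subsection{Proof of Proposition~\ref{prop:NE}}\label{app:NE}

\begin{proof}
\textbf{Step 1: Best responses.}
Suppose that the functions $\hat\phi_j$, $j<i$, have been constructed, have the stated regularity, and depend only on $t$ and $x^1,\ldots,x^{i-1}$. When they are used, $(X^1,\ldots,X^{i-1})$ solves a closed Lipschitz SDE that the other players cannot influence. The function $u_i(t,x):=\E[B_i(X_1)|X_t=x]$ is continuous, and Lipschitz in $x$ uniformly in $t$. The process $Y_t:=u_i(t,X_t)$ is a square-integrable martingale.

For a square-integrable control $\alpha^i$, put $\beta_t:=(2Y_t-X^i_t)/(2-t)$. It\^o's formula for $(2Y_t-X^i_t)^2/(2-t)$ gives
\begin{equation}\label{eq:squares}
2J^i(\alpha)=\frac12\,\E(2Y_0-X^i_0)^2+\E\int_0^1\frac{\ud\langle2Y-W^i\rangle_t}{2-t}+\E\int_0^1(\alpha^i_t-\beta_t)^2\ud t .
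\end{equation}
The first two terms do not depend on $\alpha^i$. Hence $\alpha^i$ is optimal exactly when $\alpha^i=\beta$, and the same computation works from any initial time. This defines $\hat\phi_i$ by \eqref{eq:feedback} and continues the induction.

\smallskip
\noindent\textbf{Step 2: The formulas.}
When $\alpha^i=\beta$, we have $(2-s)\ud\beta_s=2\ud Y_s-\ud W^i_s$. Thus $\beta$ is a martingale with terminal value $2Y_1-X^i_1$, which is \eqref{eq:control}. Integrating from $(t,x)$ gives
\[
X^i_1=2Y_1-\beta_1=\frac{x^i}{2-t}+\int_t^1\frac{\ud W^i_s}{2-s}+\kappa(t)Y_t+\int_t^1\kappa(s)\ud Y_s .
\]
For $t=0$ this is \eqref{eq:fixed}. Integration by parts yields \eqref{eq:subgame}.

\smallskip
\noindent\textbf{Step 3: Uniqueness.}
By Girsanov's theorem, under any Markovian profile the law of $X$ is equivalent to that of $X_0+W$. Two feedback functions therefore agree along $X$, for almost all times and paths, if and only if they agree Lebesgue-almost everywhere. Let $\phi$ be a Markovian NE with $\phi_j=\hat\phi_j$ a.e.\ for $j<i$. Then \eqref{eq:squares} holds for every Markovian strategy of player $i$, and it forces $\phi_i=\hat\phi_i$ a.e. Induction on $i$ finishes the proof.
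\end{proof}

\subsection{Proof of Theorem~\ref{thm:easy}}\label{app:easyproof}

\begin{proof}
Constants $C$ depend only on $\rho$ and $\Delta$, and may change from line to line. By continuity of $\hat\phi$, we may assume $t<1$.

\smallskip
\noindent\textbf{Step 1: A contraction on path space.}
Fix $x\in[-R,R]^N$. Let $\omega$ denote the Brownian path on $[t,1]$, and put
\[
\xi^j(x,\omega):=\frac{x^j}{2-t}+\int_t^1\frac{\ud\omega^j_s}{2-s}.
\]
Define a Markov kernel $\mathcal K(\omega,\cdot)$ as follows: draw $s\in[t,1]$ with density $-\kappa'(s)/\kappa(t)$, keep $\omega$ up to time $s$, and continue with an independent Brownian motion. This kernel preserves Wiener measure. Set $H_j(V):=B_j(\xi+\kappa(t)V)$. By \eqref{eq:feedback}--\eqref{eq:subgame}, the terminal state is $\xi+\kappa(t)U$, where
\begin{equation}\label{eq:U}
U_j=\mathcal KH_j(U),\qquad\hat\phi_i(t,x)=\frac{2\,\E U_i-x^i}{2-t}.
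\end{equation}

Choose $p\ge2$ so large that $\rho_1:=\rho\Delta^{1/p}<1$, and write $\|V\|_*:=\max_j\|V_j\|_p$. Since $B_j$ depends on at most $\Delta$ coordinates,
\begin{equation}\label{eq:contraction}
\|H(V)-H(V')\|_*\le\rho_1\|V-V'\|_*,\qquad\|H(0)\|_*\le CR .
\end{equation}
The kernel does not increase $L^p$ norms, so $\|U\|_*\le CR$.

\smallskip
\noindent\textbf{Step 2: A multilevel estimator.}
Fix an integer $Q$, to be chosen below. Following the scheme of \cite{BJKK}, let $V^0:=0$ and
\begin{equation}\label{eq:MLP}
V^k_j(\omega):=\sum_{\ell=0}^{k-1}\frac1{Q^{k-\ell}}\sum_{r=1}^{Q^{k-\ell}}\Big[H_j(V^\ell)(\omega_{\ell,r})-\ind_{\{\ell\ge1\}}H_j(V^{\ell-1})(\omega_{\ell,r})\Big].
\end{equation}
Given $\omega$, the paths $\omega_{\ell,r}$ are independent with law $\mathcal K(\omega,\cdot)$, and every recursive call uses fresh auxiliary randomness. None of the sampling depends on $x$. Put $e_k:=\|V^k-U\|_*$ for $k\ge0$, with the norm taken over all randomness, and put $e_{-1}:=R$.

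Given $\omega$, the expectation of \eqref{eq:MLP} telescopes to that of $H_j(V^{k-1})(\omega')$ with $\omega'\sim\mathcal K(\omega,\cdot)$. By \eqref{eq:U}, \eqref{eq:contraction} and Jensen's inequality, it is within $\rho_1e_{k-1}$ of $U_j$ in $L^p$. Each bracket at level $\ell$ has $L^p$ norm at most $C(e_\ell+e_{\ell-1})$. The Marcinkiewicz--Zygmund inequality, applied conditionally on $\omega$, now gives
\[
e_k\le\rho_1e_{k-1}+C\sum_{\ell=0}^{k-1}Q^{-(k-\ell)/2}(e_\ell+e_{\ell-1}),
\]
with $C$ independent of $Q$. Let $\theta:=(1+\rho_1)/2$, and take $Q$ so large that
\[
\frac{\rho_1}\theta+\frac{2C}\theta\sum_{j\ge1}(\theta\sqrt Q)^{-j}\le1 .
\]
Induction gives $e_k\le CR\theta^k$. Fix $k\ge1$ with $k\le C\log(R/\EPS)$ and $e_k\le\EPS/10$.

\smallskip
\noindent\textbf{Step 3: Freezing the randomness.}
Define $c_k$ and $L_k$, equal to zero for $k\le0$, by
\[
c_k=\sum_{\ell=0}^{k-1}Q^{k-\ell}\big(2+\Delta(c_\ell+c_{\ell-1})\big),\qquad
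L_k=\sum_{\ell=0}^{k-1}(2+L_\ell+L_{\ell-1}).
\]
Both are at most $C^k$, hence at most $(R/\EPS)^C$. By induction in \eqref{eq:MLP}, every realization of $V^k_i$ has the following properties.
\begin{itemize}
\item It uses at most $c_k$ evaluations of the functions $B_j$, and only the coordinates of $x$ within distance $k$ of $i$.
\item It is $L_k$-Lipschitz in $x$ for the maximum norm.
\item It changes by at most $L_k\delta$ if each evaluation is made with an error of at most $\delta$.
\item All arguments of the evaluations are bounded by $(1+L_k)(2R+\Xi)$, where $\Xi$ is the largest absolute value of the Wiener integrals used.
\end{itemize}

Let $\bar V(x)$ be the average of $n$ independent copies of $V^k_i$, each with its own $\omega$. It depends on at most $C^k$ fixed coordinates. Their cube has an $\EPS/(20L_k)$-net whose cardinality has logarithm at most $(R/\EPS)^C$. Apply Hoeffding's inequality at each point of the net to $V^k_i(x)-V^k_i(0)$, which is bounded by $L_kR$. Apply Chebyshev's inequality to $\bar V(0)$, using $\|V^k_i\|_2\le CR$. For some $n\le(R/\EPS)^C$ we obtain, with probability at least $3/4$,
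\[
\sup_{x\in[-R,R]^N}|\bar V(x)-\E\bar V(x)|\le\EPS/5 .
\]
With probability at least $3/4$, all Wiener integrals used are also bounded by $(R/\EPS)^C$. Fix a realization with both properties.

\smallskip
\noindent\textbf{Step 4: Realization as an NTM.}
Let $R'\le(R/\EPS)^C$ exceed by one the bound on all arguments, and let $\delta:=\EPS/(10L_k)$. On the cube of radius $R'$, each $B_j$ is within $\delta$ of a one-hidden-layer ReLU network whose width and weights are at most $(R'/\delta)^C$. To see this, extend $B_j$ by reflection to a periodic Lipschitz function of at most $\Delta$ variables, and take a Fej\'er mean. Its terms are sines and cosines of linear forms, and each can be interpolated piecewise linearly. Substitute these networks for the $B_j$. Inductively, the arguments move by at most $L_k\delta\le1$, so they stay in the cube. The modified $\bar V$ is within $\EPS/2$ of $\E U_i$ on $[-R,R]^N$.

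At each vertex $j$ involved, reserve one hidden coordinate for $x^j$ and one for each evaluation of $B_j$. The first is carried through the layers by $w=\sigma(w)-\sigma(-w)$. Say that an evaluation $H_j(V^\ell)$ has height $\ell+1$. Its argument is an affine function of states and of evaluations of smaller height, all stored at neighbors of $j$. It is therefore an allowed coordinate update in Definition~\ref{defn:NTM}. Let every layer perform all these updates. After $\ell$ layers, the evaluations of height at most $\ell$ are correct, so $K=k+1$ suffices. Finally, $\bar V$ is a linear combination of evaluations stored at $i$, and the output layer forms $(2\bar V-x^i)/(2-t)$. By \eqref{eq:U}, the error is at most $\EPS$. Setting all unused parameters to zero gives the stated bounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\subsection{Cited Results and Conventions}

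For $z\in\R^n$, write $\bar z:=n^{-1}\sum_jz_j$, $z^\perp:=z-\bar z\one$ and $|z|:=(n^{-1}\sum_jz_j^2)^{1/2}$. We encode true and false by $1$ and $-1$. Four known results are used.

\begin{enumerate}[(F1)]
\item \emph{Expanders} \cite[Section~4.4]{Lub}. For an odd prime $\mathfrak p$, let $\mathsf A$ be the adjacency matrix of the Cayley graph of $\mathrm{SL}_2(\Z/\mathfrak p\Z)$ with generators $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$. Put $P:=\frac12I+\frac18\mathsf A$. There is an absolute constant $\mu<1$ such that $|Pz^\perp|\le\mu|z^\perp|$ for all $z$.

\item \emph{Gaussian concentration} \cite[Chapters~2 and~5]{BLM}. If $Y$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\|Y-\E Y\|_p\le C\ell\sqrt p$ for $p\ge2$, with $C$ absolute.

\item \emph{Quantified formulas} \cite{SM}, \cite[Chapter~4]{AB}. Deciding the truth of a closed quantified Boolean formula is $\PSPACE$-complete. If $(F_r:\{\pm1\}^r\to\{\pm1\})_{r\ge1}$ is computable in polynomial space, then $F_r$ is given by a quantified formula of size polynomial in $r$, with its arguments as free variables.

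\item \emph{Average-case hardness} \cite{BFNW,TV}, \cite[Chapter~19]{AB}. Assume $\PSPACE\not\subseteq\Ppoly$, and let $\delta>0$. There is a sequence $(F_r)$, computable in polynomial space, such that for every $c$ and infinitely many $r$, no circuit of size $r^c$ agrees with $F_r$ on a fraction $\frac12+\delta$ or more of its inputs. This is the standard consequence of the random self-reducibility of multilinear extensions and Yao's XOR lemma.
\end{enumerate}

We build a game from each quantified circuit
\begin{equation}\label{eq:QBF}
F(s)=\mathsf Q_1b_1\cdots\mathsf Q_mb_m\ \mathcal C(s,b),\qquad s\in\{\pm1\}^r,\quad0\le r\le m,
\end{equation}
where each $\mathsf Q_k$ is $\exists$ or $\forall$. We require $\mathcal C$ to have at most $m$ Boolean operations. Each has the form $\sgn(c_1\tau_1+c_2\tau_2+c_3)$, with $c_i\in\{0,\pm1\}$ and $c_1+c_2+c_3$ odd, which includes AND, OR, NOT and copying. Each variable and each intermediate result is used at most twice, and the output is the result of the last operation. Every quantified formula can be brought to this form in polynomial time, by adding copies and dummy variables. In the same way, $m$ can be taken larger than any given constant.

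Fix an integer $k_0$ such that $\lambda:=2^{1/k_0}$ satisfies $\lambda\le\rho$ and $\lambda\mu<1$. Set
\[
\eta:=\frac\EPS{100},\qquad S:=\Big\lceil\frac2{\eta(1-\lambda\mu)}\Big\rceil,\qquad L:=m^{12},\qquad D:=16m^4 .
\]
Let $\mathfrak p$ be the smallest odd prime with $n:=|\mathrm{SL}_2(\Z/\mathfrak p\Z)|\ge m^{100}$. By Bertrand's postulate, $n=O(m^{100})$. From now on, constants depend only on $\rho$ and $\EPS$, and $m$ is large. The initial states are i.i.d.\ uniform on $[-1,1]$. When $r=0$, we also allow $X_0=0$.

A random variable $e$ is called \emph{negligible} if $\|e\|_{m^2}\le Cm^{-5}$. The constant will be the same for all parts of the construction. A sum of boundedly many negligible variables is negligible, and a negligible variable satisfies
\begin{equation}\label{eq:negligible}
\E(|e|-m^{-4})_+\le m^{4(m^2-1)}\,\E|e|^{m^2}\le(C/m)^{m^2}\le\mathrm e^{-m^2}.
\end{equation}

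\subsection{Blocks and Signals}

The players are arranged in \emph{blocks} of size $n$, each indexed by $\mathrm{SL}_2(\Z/\mathfrak p\Z)$. Block $v$ reads at most two earlier blocks $u,u'$. Its vector $B^v$ of functions $B_i$ is one of
\begin{align*}
&\text{linear:}&&B^v(x)=aPx^u+a'Px^{u'},\qquad(a,a')\in\{(\lambda,0),(1,0)\}\cup\{0,\pm\tfrac12\}^2,\\
&\text{constant:}&&B^v(x)=S\one,\\
&\text{clip:}&&B^v(x)=S\chi(Px^u/S).
\end{align*}
Linear blocks with $(a,a')=(1,0)$ are \emph{copy blocks}, and those with $(a,a')=(0,0)$ are \emph{zero blocks}. Every block will be read by at most four others. Since $P$ has five nonzero entries in each row and column, degrees are at most $30$. Adding the edges of a path through all players, which the costs do not use, makes $G$ connected. Assumption~\ref{assu} then holds with $\Delta=32$, and the $B_i$ come from a finite list. Translating all blocks by the same group element preserves the game. Hence the players of a block have the same law in equilibrium.

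Write $X^v\in\R^n$ for the equilibrium terminal states of block $v$. Its \emph{signal} is $y_v:=\overline{X^v}/S$. With $\zeta_v:=\overline{\xi^v}/S$, equation \eqref{eq:fixed} gives, for the three kinds of blocks respectively,
\begin{equation}\label{eq:signal}
y_v=\Pi(ay_u+a'y_{u'})+\zeta_v,\qquad y_v=1+\zeta_v,\qquad y_v=\Pi h_v+\zeta_v .
\end{equation}
Here $h_v:=\overline{\chi(PX^u/S)}\in[-1,1]$. The players of a block stay close to their average.

\begin{lem}\label{lem:perp}
Every block satisfies $\big\||X^{v,\perp}|\big\|_2\le\eta S/2$, and $\big\||X^{v,\perp}|\big\|_p\le C\sqrt p$ for $p\ge2$.
\end{lem}

\begin{proof}
The quantity $|z^\perp|$ is the distance from $z$ to the constant vectors. Clipping is $1$-Lipschitz and maps constant vectors to constant vectors, so it does not increase this distance. By \eqref{eq:average}, \eqref{eq:fixed} and (F1),
\[
\big\||X^{v,\perp}|\big\|_p\le\big\||\xi^v|\big\|_p+\lambda\mu\max_{u\text{ read by }v}\big\||X^{u,\perp}|\big\|_p .
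\]
The first term is at most $1$ for $p=2$, and at most $C\sqrt p$ in general. Sum the geometric series and use the definition of $S$.
\end{proof}

\subsection{Linear Modules, Filters and Coins}

A \emph{module} is a set of linear blocks that receives some signals as inputs. By \eqref{eq:signal}, each of its signals is a sum of operators $T_p$ applied to the inputs, plus \emph{internal noise} $\sum_wT_{p_w}\zeta_w$, where $w$ runs over its blocks. We first describe modules without their internal noise.

A chain of $q$ copy blocks computes $\Pi^q$. A chain of $k_0$ blocks with gain $\lambda$ computes $2\Pi^{k_0}$. By halving, averaging in pairs and doubling, a bounded number of blocks computes
\begin{equation}\label{eq:combination}
\Pi^{q_0}(c_1y_1+c_2y_2+c_3y_3),\qquad c_i\in\{0,\pm1,\pm2,\pm4\}.
\end{equation}
Here $q_0$ is a constant, copy blocks are inserted to make all paths equally long, and each input is read by one block. Below, $q$ denotes a delay, that is, an integer with $1\le q\le m^2$ which may differ between occurrences.

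Define times $0=t_0<\cdots<t_{8m}$ by $\kappa(t_j)^L=1-j/(16m)$. Since $\kappa(t)\le\mathrm e^{-t/2}$, we have $t_{8m}\le2/L$. On this range, $-(\log\kappa)'=1/((1-t)(2-t))$ lies in $[\frac12,1]$. Therefore
\begin{equation}\label{eq:times}
\frac1{16mL}\le t_{j+1}-t_j\le\frac1{4mL},\qquad\kappa^{m^5}\ge1-m^{-7}\quad\text{on }[0,t_{8m}].
\end{equation}

\begin{lem}[Filters]\label{lem:filter}
For $1\le j<8m$, a module with $O(m^{20})$ blocks computes $T_{f_j}$, where $f_j=\kappa^{q_0D}g_j$. The function $g_j$ is smooth, decreases from $1$ to $0$, and satisfies
\[
g_j\ge1-\mathrm e^{-m^2/8}\ \text{ on }[0,t_{j-1}],\qquad g_j\le\mathrm e^{-m^2/8}\ \text{ on }[t_{j+1},1].
\]
The multipliers from the input to any block, and from any block to the output, are bounded by a constant. Each block, and the input, is read at most twice.
\end{lem}

\begin{proof}
Put $J:=D-jm^3$. Introduce signals $z_{k,i}$ for $0\le k\le D$ and $0\le i\le J$. Let $z_{0,0}$ be the input, and let the other $z_{0,i}$ come from zero blocks. For $i<J$, compute $z'_{k,i}:=\Pi^Lz_{k,i}$ by a chain of copy blocks. With the convention $z'_{k,-1}=z'_{k,J}=0$, use \eqref{eq:combination} to compute
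\[
z_{k+1,i}:=\Pi^{q_0}\big(z_{k,i}-z'_{k,i}+z'_{k,i-1}\big).
\]
This takes $O(D^2L)=O(m^{20})$ blocks. At each $t$, the multipliers follow the recursion for a count of successes with probability $\kappa(t)^L$, stopped at $J$. The multiplier from the input to $z_{k,i}$ is thus
\[
\kappa^{q_0k}\,\PP\big(\min\{\mathrm{Bin}(k,\kappa^L),J\}=i\big)\in[0,1].
\]
Take $z_{D,J}$ as output, so that $g_j=\PP(\mathrm{Bin}(D,\kappa^L)\ge J)$. Outside $(t_{j-1},t_{j+1})$, the numbers $\kappa^L$ and $J/D$ differ by at least $1/(16m)$. Hoeffding's inequality gives the two bounds on $g_j$.

The multiplier from $z_{k,i}$ to the output is $\kappa^{q_0(D-k)}\PP(\mathrm{Bin}(D-k,\kappa^L)\ge J-i)\in[0,1]$. Every other block lies between two consecutive rows of signals $z_{k,i}$. It is linked to at most two signals of each row, by bounded multipliers. This proves the remaining claims.
\end{proof}

By \eqref{eq:times}, the probability measure in \eqref{eq:average} satisfies
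\begin{equation}\label{eq:window}
\nu_{\kappa^qf_j}\big([t_{j-1},t_{j+1}]\big)\ge1-2m^{-7}.
\end{equation}

\smallskip
\noindent\textbf{Sources.}
A \emph{source} is a zero block followed by $\ell_0:=k_0\lceil\frac12\log_2n\rceil$ blocks with gain $\lambda$. Thus $\sqrt n\le\lambda^{\ell_0}\le2\sqrt n$ and $\ell_0=O(\log m)$. Numbering its blocks backward from the last one, its output is
\[
\Sigma=\sum_{\ell=0}^{\ell_0}\lambda^\ell\,\Pi^\ell\zeta_{(\ell)} .
\]
We treat $\Sigma$ as an input to later modules, and not as internal noise. The variable $\Sigma-\E[\Sigma|\F_0]$ is a sum of Wiener integrals, with total variance density
\[
\frac1{nS^2(2-t)^2}\sum_{\ell=0}^{\ell_0}\big(\lambda\kappa(t)\big)^{2\ell}.
\]
This density is at most $C$ on $[0,1]$, and at least $1/C$ on $[0,t_{8m}]$. In particular, $\Pi^{L+q}\Sigma-\E[\Sigma|\F_0]$ is a centered Gaussian of variance at most $C/L$, and is negligible.

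For uniform initial states, $\E[\Sigma|\F_0]$ is a linear function of the initial states of the source. It is a sum of independent symmetric terms bounded by $Cn^{-1/2}$, and its variance lies in $[1/C,C]$. The Berry--Esseen theorem gives
\begin{equation}\label{eq:anti}
\PP\big(|\E[\Sigma|\F_0]|<m^{-2}\big)\le Cm^{-2}.
\end{equation}

\begin{lem}[Coins]\label{lem:coin}
Let $\Sigma$ be the output of a source, and let $\gamma:=\lceil\log_2(C_0\sqrt{mL})\rceil$ for a large enough constant $C_0$. For $k\in[m]$,
\[
2^\gamma\,\Pi^q\big(T_{f_{8k-1}}-T_{f_{8k-5}}\big)\Sigma=Z_k+e ,
\]
where $e$ is negligible and $Z_k$ is a centered Gaussian of bounded variance with $\PP(|Z_k|<1)\le\frac1{100}$. The variable $Z_k$ is $\F_{t_{8k}}$-measurable and independent of $\F_{t_{8k-6}}$.
\end{lem}

\begin{proof}
The multiplier $p:=\kappa^q(f_{8k-1}-f_{8k-5})$ vanishes at $0$ and is bounded by $1$ in absolute value. By Lemma~\ref{lem:filter} and \eqref{eq:times}, we have $|p|\le\mathrm e^{-m^2/8}$ outside $[t_{8k-6},t_{8k}]$, and $p\ge\frac12$ on $[t_{8k-4},t_{8k-2}]$. Let $Z_k$ be the part of the Wiener integral $2^\gamma T_p\Sigma$ over $[t_{8k-6},t_{8k}]$. By \eqref{eq:times}, its variance lies in $[C_0^2/C,CC_0^2]$, with $C$ independent of $C_0$. The rest is a centered Gaussian of variance at most $C4^\gamma\mathrm e^{-m^2/4}$.
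\end{proof}

\subsection{Threshold Gates}

A \emph{gate} is a chain of $m$ copy blocks followed by a clip block $v$. Its \emph{argument} $y$ is the signal of the last copy block, and its \emph{value} is $h:=h_v$. For a random variable $Y$, a random sign $\tau$, an event $A$ and a level $a$, define the \emph{defect}
\[
\df(Y;\tau,A,a):=\E\big[\ind_A(a-\tau Y)_+\big].
\]
It is small when $\tau Y\ge a$ on nearly all of $A$.

\begin{lem}[Gates]\label{lem:gate}
Suppose that the argument of a gate differs from $\hat y$ by a negligible variable. Then, for all $\tau$, $A$ and $a\in(0,1]$,
\[
\df\big(h;\tau,A,(1-\eta)a-m^{-4}\big)\le2\df(\hat y;\tau,A,a)+\mathrm e^{-m^2}.
\]
\end{lem}

\begin{proof}
\textbf{Step 1: Fluctuations within the block.}
Number the copy blocks $0,\ldots,m-1$ backward from the last, and let $u$ be the block read by the first. By \eqref{eq:fixed}, we have $h=\overline{\chi(y\one+z+z')}$, where
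\[
z:=\frac1S\sum_{\ell=0}^{m-1}P^{\ell+1}\big(\Pi^\ell\xi^{(\ell)}\big)^\perp,\qquad z':=\frac1SP^{m+1}\Pi^mX^{u,\perp}.
\]
By Lemma~\ref{lem:perp}, $\||z'|\|_{m^2}\le C\mu^mm$, so $|z'|$ is negligible.

The entries of the vectors $\Pi^\ell\xi^{(\ell)}$ have the form $X^i_0/2+\int_0^1\kappa(s)^\ell(2-s)^{-1}\ud W^i_s$, for distinct players $i$. They are independent. Each is, in law, an odd $1$-Lipschitz function of two standard Gaussians, because a uniform variable is obtained by applying the Gaussian distribution function to a Gaussian. By (F1), $z$ is therefore an odd function of a standard Gaussian vector, with Lipschitz constant at most $Cn^{-1/2}$ into the norm $|\cdot|$. Moreover, $\E|z|\le1/(S(1-\mu))\le\eta/2$, and $\E\,\overline{\chi(z)}=0$. By (F2), both $(|z|-\eta/2)_+$ and $\overline{\chi(z)}$ are negligible.

\smallskip
\noindent\textbf{Step 2: The error is multiplicative.}
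For every real $w$,
\[
\big|\overline{\chi(w\one+z)}-\chi(w)\big|\le\big|\overline{\chi(z)}\big|+2|z|\,|\chi(w)| .
\]
For $|w|\ge\frac12$, this holds because the left side is at most $|z|$. For $|w|<\frac12$, the difference $\chi(w+z_j)-\chi(z_j)-w$ vanishes when $|z_j|\le\frac12$, and is at most $|w|$ in absolute value otherwise. The second case occurs for a fraction at most $2|z|$ of the indices $j$. Together with Step~1, this gives $|h-\chi(y)|\le\eta|\chi(y)|+e$ with $e$ negligible.

\smallskip
\noindent\textbf{Step 3: The defect.}
The function $g:=\chi-\eta|\chi|$ is nondecreasing and $2$-Lipschitz, with $g(a)=(1-\eta)a$. With the negligible variable $e':=e+2|y-\hat y|$, we obtain
\[
\tau h\ge g(\tau\hat y)-e'\ge(1-\eta)a-2(a-\tau\hat y)_+-e' .
\]
Now apply \eqref{eq:negligible}.
\end{proof}

\subsection{Evaluating the Quantified Circuit}

The game associated with \eqref{eq:QBF} has the following gates. For each gate we give the module that feeds it and its \emph{ideal argument} $\hat y$. All sources are distinct, and each constant term has its own constant block.

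\begin{enumerate}[(G1)]
\item \emph{Inputs.} For $j\in[r]$, a source $\Sigma$ followed by $L$ copy blocks feeds a gate with $\hat y=Y_j:=\E[\Sigma|\F_0]$. Then come $m$ more gates in series. Each has $\hat y=2\Pi^qh$, where $h$ is the value of the preceding gate. The last one represents $s_j$.
\item \emph{Coins.} For $k\in[m]$, a source and the module of Lemma~\ref{lem:coin} feed a gate with $\hat y=Z_k$. The module applies the two filters, subtracts, and then amplifies. The gate represents $b_k$.
\item \emph{Logic.} Each operation of $\mathcal C$ is represented by a gate with $\hat y=2\Pi^q(c_1h_1+c_2h_2+c_3)$, where $h_1,h_2$ are the values of the gates representing its inputs.
\item \emph{Quantifiers.} Let $h^{(m)}$ be the value of the gate representing the output of $\mathcal C$. For $k=m,\ldots,1$, let $h^{(k-1)}$ be the value of a gate with
\[
\hat y=4\,\Pi^qT_{f_{8k-7}}h^{(k)}+2\theta_k ,
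\]
where $\theta_k=1$ if $\mathsf Q_k=\exists$ and $\theta_k=-1$ if $\mathsf Q_k=\forall$.
\end{enumerate}

The delays account for \eqref{eq:signal}, \eqref{eq:combination}, the amplification, and the copy blocks of the gate. The clip block of $h^{(0)}$ is the \emph{output block}. We attach to it a complete binary tree of copy blocks, called \emph{followers}. Its depth, which is $O(\log m)$, is the smallest for which the followers outnumber the other blocks by a factor of at least $m$. No block is read more than four times, and the game is constructed in time polynomial in $m$. These games form the family $\mathscr G$.

The argument of each gate differs from its ideal argument by a negligible variable. The two Gaussian remainders in (G1) and (G2) were treated above. What is left is $\sum_wT_{p_w}\zeta_w$, where $w$ runs over the module, the copy blocks of the gate, and the clip and constant blocks that the module reads. There are $O(m^{20})$ terms, and $|p_w|\le C2^\gamma\le Cm^7$ by Lemma~\ref{lem:filter}. Each term is $p_w(0)$ times an average of $n$ independent, bounded, centered variables, plus a Wiener integral of variance at most $\sup|p_w|^2/n$. Its $L^{m^2}$ norm is at most $Cm^8n^{-1/2}$. The sum has norm at most $Cm^{-22}$, so Lemma~\ref{lem:gate} applies to every gate.

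Define random signs and events by
\[
s_j:=\sgn Y_j,\quad b_k:=\sgn Z_k,\quad A_0:=\bigcap_{j\le r}\{|Y_j|\ge m^{-2}\},\quad A_k:=A_{k-1}\cap\{|Z_k|\ge1\}.
\]
By \eqref{eq:anti}, $\PP(A_0)\ge1-C/m$. The event $A_k$ and the signs $s,b_1,\ldots,b_k$ are $\F_{t_{8k}}$-measurable. Put $a_*:=1-2\eta$.

\begin{prop}\label{prop:evaluate}
The last gate satisfies $\df(h^{(0)};F(s),A_0,a_*)\le9^{3m+1}\mathrm e^{-m^2}$.
\end{prop}

\begin{proof}
We show that each gate increases the bound $\delta$ on the defects of its inputs to at most $8\delta+\mathrm e^{-m^2}$. Since at most $3m+1$ gates lie on any directed path, the claim follows. For $h\in[-1,1]$ and a sign $\tau$, we use
\begin{equation}\label{eq:distance}
|h-\tau|\le2\eta+(a_*-\tau h)_+ .
\end{equation}

\smallskip
\noindent\textbf{Step 1: Inputs and coins.}
By Lemma~\ref{lem:gate}, the first gate for $s_j$ has defect at most $\mathrm e^{-m^2}$ for the sign $s_j$, on $A_0$, at level $m^{-2}/2$. Since $A_0$ and $s_j$ are $\F_0$-measurable, \eqref{eq:average} and Jensen's inequality show that $\Pi^q$ does not increase such a defect. Each further gate therefore turns level $a\ge m^{-2}/2$ and defect $\delta$ into level
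\[
(1-\eta)\min\{2a,1\}-m^{-4}\ge\min\{3a/2,a_*\}
\]
and defect at most $4\delta+\mathrm e^{-m^2}$. After $m$ gates the level $a_*$ has been reached. The gate for $b_k$ has defect at most $\mathrm e^{-m^2}$ on $A_k$ at level $a_*$, directly by Lemma~\ref{lem:gate}.

\smallskip
\noindent\textbf{Step 2: Logic.}
Suppose that $\df(h_i;\tau_i,A_m,a_*)\le\delta$ for $i=1,2$, where $\tau_1,\tau_2$ are the true inputs of the operation. Let $\tau$ be its true result. Put $w:=c_1h_1+c_2h_2+c_3$ and $E:=\ind_{A_m}\sum_{i=1,2}(a_*-\tau_ih_i)_+$, so that $\E E\le2\delta$. The integer $c_1\tau_1+c_2\tau_2+c_3$ is odd, so \eqref{eq:distance} gives $\tau w\ge1-4\eta-E$ on $A_m$.

Both $\tau$ and $A_m$ are $\F_t$-measurable for $t\ge t_{8m}$. By \eqref{eq:times}, earlier times have $\nu_{\kappa^q}$-mass at most $m^{-7}$. Since $|w|\le3$, we obtain on $A_m$
\[
\tau\hat y\ge2(1-4\eta-4m^{-7})-2\Pi^qE\ge1-2\Pi^qE .
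\]
Hence $\df(\hat y;\tau,A_m,1)\le4\delta$. Lemma~\ref{lem:gate} gives the new gate a defect of at most $8\delta+\mathrm e^{-m^2}$ at level $a_*$.

\smallskip
\noindent\textbf{Step 3: Quantifiers.}
Let $V_k$ be the truth value of $\mathsf Q_{k+1}b_{k+1}\cdots\mathsf Q_mb_m\,\mathcal C$ at the random signs $s,b_1,\ldots,b_k$. Thus $V_m=\mathcal C(s,b)$ and $V_0=F(s)$. Let $\bar V\in\{-1,0,1\}$ be the average of $V_k$ over the two values of $b_k$. By the choice of $\theta_k$,
\begin{equation}\label{eq:quantifier}
V_{k-1}(4\bar V+2\theta_k)\ge2 .
\end{equation}
Suppose that $E:=\ind_{A_k}(a_*-V_kh^{(k)})_+$ has expectation at most $\delta$. For $k=m$, this is the outcome of Step~2. By \eqref{eq:distance},
\[
|h^{(k)}-V_k|\le2\eta+2\,\ind_{\{|Z_k|<1\}}+E\qquad\text{on }A_{k-1}.
\]
Let $t\in[t_{8k-8},t_{8k-6}]$. Then $A_{k-1}$ and $s,b_1,\ldots,b_{k-1}$ are $\F_t$-measurable, while $Z_k$ is symmetric and independent of $\F_t$. Consequently $\E[V_k|\F_t]=\bar V$, and
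\[
\big|\E[h^{(k)}|\F_t]-\bar V\big|\le0.04+\E[E|\F_t]\qquad\text{on }A_{k-1}.
\]
Integrate against $\nu_p$ with $p:=\kappa^qf_{8k-7}$. By \eqref{eq:window}, the other times contribute at most $4m^{-7}$. Hence $|T_ph^{(k)}-\bar V|\le0.05+T_pE$ on $A_{k-1}$. With \eqref{eq:quantifier}, this gives $V_{k-1}\hat y\ge1-4T_pE$ on $A_{k-1}$. Lemma~\ref{lem:gate} now yields
\[
\df(h^{(k-1)};V_{k-1},A_{k-1},a_*)\le8\delta+\mathrm e^{-m^2}.\qedhere
\]
\end{proof}

\subsection{Conclusion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\textbf{Step 1: Moment bounds.}
Every signal has bounded $L^2$ norm. Inside a source, this follows from $\lambda^{\ell_0}\le2\sqrt n$. In the amplification stage of a coin and the copy blocks after it, it follows from the variance computation in Lemma~\ref{lem:coin}, since the gain there is at most $2^\gamma$. Every other signal is, up to a negligible term, a sum of boundedly many terms $T_pY$ with $|p|\le C$, where $Y$ is a constant, a gate value or the output of a source.

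By Lemma~\ref{lem:perp} and the symmetry within blocks, $\E|\hat X^i_1|^2\le C$ for every player. By \eqref{eq:control}, $\hat\alpha^i$ is then a martingale with $\E|\hat\alpha^i_1|^2\le C$, and the terminal cost equals $\frac12|\hat\alpha^i_1|^2$. Doob's inequality and \eqref{eq:state} give (i).

\smallskip
\noindent\textbf{Step 2: $\PSPACE$-hardness.}
Take a closed formula, so that $r=0$ and $F$ is a constant, and let $X_0=0$. For a player $i$ in the output block, \eqref{eq:feedback} and symmetry give $\hat\phi_i(0,0)=S\,\E h^{(0)}$. Proposition~\ref{prop:evaluate} gives $F\,\E h^{(0)}\ge\frac12$. Since $S\ge2$, we obtain $F\hat\phi_i(0,0)\ge1$. Part (ii) follows from (F3).

\smallskip
\noindent\textbf{Step 3: The equilibrium control follows $F$.}
Let the initial states be uniform, and write $f:=F(s)$. Proposition~\ref{prop:evaluate}, inequality \eqref{eq:distance} and $\PP(A_0)\to1$ give $\|h^{(0)}-f\|_2\le2\eta+o(1)$ as $m\to\infty$. The signal of the output block, or of a follower, is $\Pi^qh^{(0)}$ plus a negligible term. As $f$ is $\F_0$-measurable, $\Pi f=f$. With Lemma~\ref{lem:perp}, all these blocks satisfy
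\[
\big\||X^v-Sf\one|\big\|_2\le3\eta S .
\]
For a follower $v$ reading $u$, equation \eqref{eq:control} says $\hat\alpha^v_t=\E[2PX^u-X^v|\F_t]$. Hence $\||\hat\alpha^v_t-Sf\one|\|_2\le9\eta S$. The other players form a fraction at most $1/m$ of the population and have bounded second moments. In the norm $\|Y\|_{(N)}:=(N^{-1}\sum_i\E|Y_i|^2)^{1/2}$, we conclude that
\begin{equation}\label{eq:follow}
\|\hat\alpha_t-Sf\one\|_{(N)}\le10\eta S,\qquad\forall t\in[0,1].
\end{equation}

Let $\Psi$ be a network, and put $\psi_i:=\chi(\Psi_i/S)$. Suppose that $\E[f\psi_i]\le\eta$ for all $i$. Since $f=\pm1$,
\[
\E|f-\Psi_i/S|^2\ge\E|f-\psi_i|^2\ge1-2\eta .
\]
Together with \eqref{eq:follow}, this gives
\[
\frac{\|\hat\alpha_t-\Psi\|_{(N)}^2}{\|\hat\alpha_t\|_{(N)}^2}\ge\Big(\frac{1-12\eta}{1+10\eta}\Big)^2\ge1-44\eta\ge1-\EPS .
\]
A network that violates \eqref{eq:lower} therefore has an output with $\E[f\psi_i]>\eta$.

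\smallskip
\noindent\textbf{Step 4: From a network to a circuit.}
Take $(F_r)$ from (F4) with $\delta=\eta/8$. By (F3), each $F_r$ yields a game in $\mathscr G$ with $N$ polynomial in $r$. Suppose that $r$ is large and that, in this game, some network of size $N^c$ has an output with $\E[F_r(s)\psi_i]>\eta$.

For each $j$, multiply the initial states of the $j$-th input source by $s_j$, and call the resulting initial vector $X_0^\circ$. The variables $Y_j$ are nonzero linear functions of disjoint groups of independent uniform states. By symmetry, $s$ is uniform on $\{\pm1\}^r$ and independent of $(X^\circ_0,W)$. With probability at least $1-\eta/2$, all Brownian inputs of the network are bounded by $N$. We can thus fix a realization of $(X^\circ_0,W)$ with this bound, for which the average of $F_r(s)\psi_i$ over $s$ exceeds $\eta/2$.

Each input of the network is now a fixed number, possibly multiplied by one of the $s_j$. With $\Lambda=N^c$, all neuron values, and the factor by which rounding errors can grow, are at most $N2^{O(\Lambda^2)}$. Arithmetic with polynomially many bits therefore gives a circuit of size polynomial in $r$ that computes a number $\tilde\psi(s)\in[-1,1]$ within $\eta/4$ of $\psi_i$. The average of $\sgn(\tilde\psi-\vartheta)$ over $\vartheta\in[-1,1]$ is $\tilde\psi$. So for some fixed $\vartheta$, the Boolean function $\sgn(\tilde\psi(s)-\vartheta)$ has correlation greater than $\eta/4$ with $F_r$. It agrees with $F_r$ on more than a fraction $\frac12+\eta/8$ of the inputs, and it has a circuit of size $r^{c'}$, with $c'$ independent of $r$. By (F4), this is impossible for infinitely many $r$. This proves (iii).
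\end{proof}

\end{document}
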